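# A Coding Theorem for the Size of Neural Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The least number of bits that a classifier must store is determined for the random-coding model of classification. In this model each of $M$ classes consists of $K$ random codewords of length $n$, observed through a noisy memoryless channel. Let $R$ be the rate of the union codebook, with $0<R<I(X;Y)$, and let $R_{\rm cls}$ be the rate of the labels. Accuracy $a$ is shown to cost $(a-1/M+o(1))\,b^*\,nMK$ nats, where
$$b^*=R_{\rm cls}+\min\{I(U;X\mid Y):\ U-X-Y,\ I(U;Y)\ge R\}.$$
This size is attained by one layer of quantized templates followed by max pooling and softmax. The converse holds for every architecture and training rule, including the case of two classes with exponentially many codewords each. It rests on a structural theorem: on the typical set of a suitably regular distribution, every function smoothed by erasures can be described with about $e^{\rm DTC}$ bits, where DTC is the dual total correlation.

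## 1. Introduction

A trained classifier is a string of bits, and quantization tries to shorten this string without losing accuracy. In communication, Shannon's theorems give the exact limit of such efforts, whatever the construction. It is natural to ask for a theorem of the same kind for classifiers.

Salishev, Makarov, Granichin, Avros and Volkovich [1] proposed a model in which this question is precise. A class is a collection of $K$ random codewords, an observation is one of them after a noisy channel, and a classifier is a decoder that reports only the class. They suggest that quantization is harmless when the architecture has enough coding capacity, and they leave open the conditions that guarantee it.

The case $K=1$ belongs to the theory of identification systems. Westover and O'Sullivan [2] and Tuncel [3] showed that identifying one of $e^{nR}$ separately compressed patterns costs $\min\{I(U;X):I(U;Y)\ge R\}$ nats per stored symbol. Their converses rely on the decoder naming the pattern that was sent.

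However, a classifier names only the class, and it may compress all codewords jointly. Both freedoms matter. Without noise, retrieval data structures use about $\log M$ nats per codeword, however large $K$ is [4]. With noise, the standard argument through Fano's inequality gives the formula above with $R_{\rm cls}$ in place of $R$, which is zero for two classes. It leaves open whether a deep network can save most of the memory by superposing the codewords of a class.

Related lower bounds appear in work on memorization and on data structures. Brown et al. [5] and Feldman, Kornowski and Lyu [6] use strong data processing inequalities for clusters that are recognized one at a time. Goswami et al. [7] treat distance-sensitive filters for worst-case sets without false negatives. To our knowledge, no matching converse was known for classes made of exponentially many random codewords.

This paper proves that converse, at every accuracy and at every positive rate below $I(X;Y)$. To leading order, no architecture is smaller than a list of quantized templates from which the individual codeword can be identified.

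The proof links model size to dual total correlation. If the observations of a class have dual total correlation well below $\log K$, given the trained model, then the relevant part of the model has a description of $o(K)$ bits. Such a description cannot fit $K$ random codewords. If the dual total correlation is larger, a single-letter argument applies.

Austin [8] showed that laws with dual total correlation $o(n)$ are mixtures of nearly product laws in transportation distance. Here that quantity is of order $n$, and a description length with the exact exponent is needed. Three ingredients adapt known ideas:

- counting eigenvalues by random walks and enumerating the top eigenspace [9, 10];
- choosing a generic erasure level, as in pinning arguments [11];
- splitting a distribution into nearly uniform parts [12].

The paper is organized as follows. Section 2 defines the model and constructs the optimal classifier. Section 3 describes smooth functions on a known set. Section 4 describes the typical set itself and proves the structural theorem. Section 5 proves the converse, Section 6 specializes to binary channels, and Section 7 concludes.

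## 2. Coding, Classification and Model Size

Logarithms are natural, $D$ is the Kullback–Leibler divergence, and $\langle\mu,\psi\rangle$ is the mean of $\psi$ under $\mu$. Let $P$ be a law on a finite alphabet $\mathcal X$, and let $V(y\mid x)$ be a channel to a finite alphabet $\mathcal Y$. After unused symbols are deleted, $P$ and $Q=PV$ have full support. The pair $(X,Y)$ has law $P(x)V(y\mid x)$.

**Assumption 1 — Random Codebook.** The codebook $\mathcal C$ consists of independent words $C_{m,k}\sim P^n$, for $m\le M$ and $k\le K$, with $M\ge2$.

**Assumption 2 — Noisy Channel.** Some output $y_0$ has $V(y_0\mid x)>0$ for all $x$. For binary inputs, this excludes only channels whose output determines the input.

**Assumption 3 — Rates.** As $n\to\infty$,
$$\tfrac1n\log M\to R_{\rm cls},\qquad \tfrac1n\log K\to R_K,\qquad R:=R_{\rm cls}+R_K\in(0,I(X;Y)).$$

A *classifier* is a map $f:\mathcal Y^n\to\{1,\dots,M\}$. An *architecture* is a set $\mathcal H$ of classifiers, fixed before the codebook is drawn, and its *size* is $\log|\mathcal H|$. A *training rule* is a possibly random map from codebooks to $\mathcal H$. Its output satisfies $I(f;\mathcal C)\le\log|\mathcal H|$.

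To test $f$, a uniformly chosen $C_{m,k}$ is sent through $V^n$, giving $Y^n$. The *accuracy* is ${\rm Acc}=\mathbb P(f(Y^n)=m)$, averaged also over the codebook. By Shannon's theorem, maximum-likelihood (ML) decoding has accuracy $1-o(1)$.

Define
$$\Lambda(R)=\min\{I(U;X\mid Y):\ U-X-Y,\ I(U;Y)\ge R\},\qquad b^*=R_{\rm cls}+\Lambda(R),$$
where $U-X-Y$ denotes a Markov chain. If $\pi$ is the conditional law of $X$ given $U$, then
$$I(U;Y)=\mathbb E\,D(\pi V\|Q),\qquad I(U;X\mid Y)=\mathbb E\,[D(\pi\|P)-D(\pi V\|Q)].\tag{1}$$
Every random probability vector $\pi$ with mean $P$ arises in this way. The minimum is attained by weak compactness, with a finite $U$ by Carathéodory's theorem. The function $\Lambda$ is convex, hence continuous on $(0,I(X;Y))$. By Assumption 2, $V$ is a degraded erasure channel with some erasure probability $t>0$. Thus $I(U;Y)\le(1-t)I(U;X)$, and $b^*>0$.

**Theorem 1 (Template decoder).** *Under Assumptions 1–3, for any $a_n\in[1/M,1]$ there are architectures of size at most*
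$$(a_n-1/M+o(1))\,b^*\,nMK$$
*and training rules with ${\rm Acc}\ge a_n-o(1)$. The classifiers consist of one affine layer, a maximum within each class, and a softmax decision.*

*Proof.* Fix a small $\varepsilon>0$ and let $U$ attain $\Lambda(R+2\varepsilon)$. Replacing $U$ by a blank symbol with some probability scales both quantities in (1), so we may assume $I(U;Y)=R+2\varepsilon$. Then $I(U;X)=R+2\varepsilon+\Lambda(R+2\varepsilon)$.

The covering lemma [13] gives a dictionary of $N=\lceil e^{n(I(U;X)+\varepsilon)}\rceil$ words and a map $u(\cdot)$ into it with the following property. For $C\sim P^n$, with probability $1-o(1)$, the joint empirical law of $(u(C),C)$ is within $o(1)$ of $P_{UX}$ and vanishes outside its support.

Select $s=\lfloor(a_n-1/M)MK\rfloor\le(M-1)K$ codewords by filling classes $1,\dots,M-1$ in order. For each class, store the multiset of templates $u(C_{m,k})$ of its selected codewords. A class with $K'$ templates costs
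$$\log\binom{N+K'-1}{K'}\le K'\log\frac{2eN}{K}+K.$$
The total size is at most $sn\,(R_{\rm cls}+\Lambda(R+2\varepsilon)+3\varepsilon+o(1))+MK$.

Give a template $u$ the score
$$z_u(y)=\sum_i\log\frac{P_{Y|U}(y_i\mid u_i)}{Q(y_i)}.$$
It is affine in the one-hot encoding of $y$, with $-\infty$ replaced by a sufficiently negative number. The logit of a class $m<M$ is its largest score, and classes without templates are omitted. The logit of class $M$ is the constant $n(R+\varepsilon)$.

A template of a codeword that was not sent is independent of $Y^n\sim Q^n$. By Markov's inequality, it reaches $n(R+\varepsilon)$ with probability at most $e^{-n(R+\varepsilon)}$. So with probability $1-o(1)$ none does. If the sent codeword was selected, its template scores $n(R+2\varepsilon+o(1))$ by the law of large numbers. Hence ${\rm Acc}\ge(s+K)/(MK)-o(1)$. Let $\varepsilon\to0$ slowly. ∎

This is the construction of [2, 3], with the order inside a class discarded and one class used as the default. The next three sections show that it cannot be improved.

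## 3. Smooth Functions on a Known Set

Let $\Sigma$ be an alphabet with at least three symbols, and put $\kappa=\log|\Sigma|>1$. For $z\in\Sigma^n$, write $z_A$ for the coordinates in $A$ and $z_{-A}$ for the others. Let $T\subset[n]$ contain each coordinate independently with probability $\tau$. A function is *$\tau$-smooth* if
$$\varphi(z)=\mathbb E_T\,g(T,z_{-T})$$
for some $g$ with values in $[0,1]$. For $S\subset\Sigma^n$ and a real number $d$, put
$$S(z,T)=\{z'\in S:z'_{-T}=z_{-T}\},\qquad p_{S,d}(z)=\mathbb P_T\big(|S(z,T)|<e^{\tau d}\big).$$
We call $S(z,T)$ a *fiber*, and call it *rich* if it has at least $e^{\tau d}$ points.

**Lemma 1 (Rich fibers shorten descriptions).** *For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\Sigma)\in(0,\varepsilon]$ with the following property. Fix $\tau\in(0,1/2)$ and let $n$ be large. For every $S\subset\Sigma^n$ and $d\le\kappa n$ there is a family of at most $\exp(|S|e^{-d+\varepsilon n})$ functions on $S$ such that every $\tau$-smooth $\varphi$ has a member $\hat\varphi$ with*
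$$\varphi-p_{S,d}-\tfrac1n\le\hat\varphi\le\varphi+\tfrac1n\tag{2}$$
*at all but $|S|e^{-c\tau n}$ points of $S$.*

*Proof.* We may assume $S\ne\emptyset$ and $d\ge0$. Put $\varepsilon_1=\varepsilon/5$, choose $\beta\ge1$ with $|\Sigma|e^{-\beta}\le\varepsilon_1/4$, and set
$$c_1=\frac{\varepsilon_1^2}{4\beta^2},\quad L=\Big\lceil\frac1\tau\log\frac\kappa{\varepsilon_1}\Big\rceil,\quad c=\frac{c_1}{8(1+\log(\kappa/\varepsilon_1))},\quad \eta=e^{-c\tau n}.$$
Then $(1-\tau)^L\kappa\le\varepsilon_1$ and $\eta^{2L}\ge e^{-c_1n/4}$.

Let $Z$ be uniform on $S$. Define an operator from $L^2(T,Z_{-T})$ to $L^2(Z)$ by
$$(Gg)(z)=\mathbb E_T\big[g(T,z_{-T})\,\mathbf 1\{S(z,T)\text{ is rich}\}\big].$$
If $g$ represents $\varphi$, then $\varphi-p_{S,d}\le Gg\le\varphi$. The matrix $\Gamma=GG^*$ is symmetric and positive semidefinite. It is the transition matrix of a killed walk: draw $T$, move to a uniform point of the fiber, and die if the fiber is not rich. We count its eigenvalues that are at least $\eta^2$.

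*Surprisal along the walk.* Run the walk without killing for $L$ steps from a fixed $z$, with sets $T_1,\dots,T_L$. At step $s$, draw the coordinates in $T_s$ one at a time. Let $a_{s,i}$ be minus the logarithm of the conditional probability of the symbol drawn at coordinate $i$. Then $\sum_{i\in T_s}a_{s,i}$ is the logarithm of the fiber size.

Let $\alpha_{s,i}=\min(a_{s',i},\beta)$, where $s'\le s$ is the latest step with $i\in T_{s'}$, and let $\alpha_{s,i}=0$ if there is none. The sums $\Phi_s=\sum_i\alpha_{s,i}$ satisfy
$$\Phi_s=(1-\tau)\Phi_{s-1}-\xi_s+\sum_{i\in T_s}\min(a_{s,i},\beta),\qquad \xi_s=\sum_i(\mathbf 1\{i\in T_s\}-\tau)\,\alpha_{s-1,i}.$$
Put $\lambda_s=(1-\tau)^{L-s}$, so that $\tau\sum_s\lambda_s=1-(1-\tau)^L$. On a surviving path,
$$\Phi_L\ge d-\varepsilon_1n-\Xi_1-\Xi_2,\qquad \Xi_1=\sum_s\lambda_s\xi_s,\quad \Xi_2=\sum_s\lambda_s\sum_{i\in T_s}(a_{s,i}-\beta)_+.$$

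A Bernoulli($\tau$) variable $B$ satisfies $\mathbb Ee^{x(B-\tau)}\le e^{\tau x^2}$ for $0\le x\le1$. Conditioning step by step gives $\mathbb Ee^{\theta\Xi_1}\le e^{\theta^2\beta^2n}$ for $\theta=\varepsilon_1/(2\beta^2)$. Hence $\mathbb P(\Xi_1\ge\varepsilon_1n)\le e^{-c_1n}$.

Given all the sets and all earlier symbols, $e^{(a_{s,i}-\beta)_+/2}$ has mean at most $1+|\Sigma|e^{-\beta}\le1+\varepsilon_1/4$. By Jensen's inequality, its $\lambda_s$-th power has mean at most $1+\lambda_s\varepsilon_1/4$. Averaging over the sets gives
$$\mathbb Ee^{\Xi_2/2}\le\prod_s(1+\tau\lambda_s\varepsilon_1/4)^n\le e^{\varepsilon_1n/4}.$$
Hence $\mathbb P(\Xi_2\ge\varepsilon_1n)\le e^{-c_1n}$, and so
$$\mathbb P(\text{survival and }\Phi_L<d-3\varepsilon_1n)\le2e^{-c_1n}.\tag{3}$$

Moreover, for each $z'$,
$$\mathbb E\big[e^{\Phi_L}\mathbf 1\{\text{the walk ends at }z'\}\big]\le1.\tag{4}$$
To see this, fix the sets. The last symbol drawn at each coordinate is prescribed by $z'$, and $e^{\Phi_L}$ is at most the reciprocal of the product of the conditional probabilities of these draws. After this cancellation, the products of the remaining conditional probabilities sum to at most one.

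*Counting eigenvalues.* Split $\Gamma^L=\Gamma_1+\Gamma_2$ according to whether the surviving path has $\Phi_L\ge d-3\varepsilon_1n$ or not. Both matrices are nonnegative, with row and column sums at most one. By (4), the entries of $\Gamma_1$ are at most $e^{-d+3\varepsilon_1n}$, so
$$\|\Gamma_1\|_{\rm HS}^2\le|S|e^{-d+3\varepsilon_1n}.$$
By (3) and Schur's test, $\|\Gamma_2\|_{\rm op}\le\sqrt2e^{-c_1n/2}\le\eta^{2L}/2$. If $\Gamma$ has $r$ eigenvalues at least $\eta^2$, then $\Gamma_1$ has $r$ singular values at least $\eta^{2L}/2$. Therefore
$$r\le4\eta^{-4L}|S|e^{-d+3\varepsilon_1n}\le|S|e^{-d+4\varepsilon_1n}.$$

*The family.* Since $\|g\|\le1$, the function $Gg$ lies within $\eta$ of the unit ball of the span of these $r$ eigenvectors. Take an $\eta$-net of that ball with at most $(3/\eta)^r\le\exp(|S|e^{-d+\varepsilon n})$ members. Some member is within $2\eta$ of $Gg$ in $L^2(Z)$. It differs from $Gg$ by more than $1/n$ on a fraction at most $4n^2\eta^2\le\eta$ of $S$. ∎

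It will be essential that $c$ does not depend on $\tau$.

## 4. Dual Total Correlation and Description Length

Let $Z$ have law $\nu$ on $\Sigma^n$. Its *dual total correlation* is
$${\rm DTC}(\nu)=H(Z)-\sum_iH(Z_i\mid Z_{-i})\ge0.$$
On a typical set of $\nu$, Lemma 1 suggests a description length near $e^{{\rm DTC}(\nu)}$. But the typical set is itself unknown, and listing it would cost about $e^{H(Z)}$. We build it one block of coordinates at a time.

Fix $\varepsilon,c,\tau$ as in Lemma 1, and put
$$\sigma=c\tau/7,\qquad\ell=\lceil\kappa/\sigma\rceil.$$
Split $[n]$ into consecutive blocks $J_1,\dots,J_\ell$ of size at most $n/\ell+1$. The subscripts ${\le}j$ and ${>}j$ refer to unions of blocks, and $T_{\le j}=T\cap J_{\le j}$. Couple $T$ with a disjoint set $T'$ by placing each coordinate independently in $T$, in $T'$ or in neither, with probabilities $\tau,\tau,1-2\tau$. These sets are independent of $Z$.

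Write $\imath(z_A)=-\log\nu(z_A)$ and $\imath(z_A\mid z_B)=\imath(z_{A\cup B})-\imath(z_B)$. Call $\nu$ *flat* if
$$\mathbb E\,|\imath(Z_A)-\mathbb E\,\imath(Z_A)|\le n^{2/3}$$
for each fixed or random set $A$ in the list
$$[n],\quad J_{>j},\quad[n]\setminus J_j,\quad[n]\setminus T_{\le j}\quad(1\le j\le\ell),\qquad[n]\setminus(T\cup T').\tag{5}$$
Both expectations include the randomness of $A$. Define the *curvature*
$${\rm curv}(\nu)=2H(Z_{-T}\mid T)-H(Z)-H(Z_{-(T\cup T')}\mid T,T').$$
Section 5 shows that flatness and small curvature can always be arranged.

**Theorem 2 (Description length from dual total correlation).** *For each $\delta\ge0$ and all large $n$ there is a family $\mathcal F$ of functions $\Sigma^n\to[0,1]$ with*
$$\log|\mathcal F|\le e^{(\delta+3\varepsilon)n}$$
*and the following property. Let $\nu$ be flat, with ${\rm curv}(\nu)\le\sigma n$ and ${\rm DTC}(\nu)\le\delta n$, and let $\varphi$ be $\tau$-smooth. Then some $\hat\varphi\in\mathcal F$ satisfies:*

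1. *$\langle\nu,(\varphi-\hat\varphi)_+\rangle=o(1)$, uniformly in $\nu$ and $\varphi$;*
2. *$\hat\varphi\le\varphi+1/n$ outside a set of at most $e^{H(Z)-\sigma n}$ points.*

*Proof.* For each $S$ and each integer $d$, fix an enumeration of the family in Lemma 1. All descriptions below are self-delimiting bit strings, read by a decoder that knows only $\Sigma,\varepsilon,\tau,n$ and these enumerations. Put $H=H(Z)$, $\zeta=n^{3/4}$, and
$$u_j=H(Z_{\le j}\mid Z_{>j}),\quad d_j=\sum_{i\in J_{\le j}}H(Z_i\mid Z_{-i}),\quad \Delta_j=(u_j-d_j)-(u_{j-1}-d_{j-1}).$$
The chain rule gives
$$H(Z_A\mid Z_{-A})\ge\sum_{i\in A}H(Z_i\mid Z_{-i})\quad\text{for every }A.\tag{6}$$
Since $u_j-u_{j-1}=H(Z_{J_j}\mid Z_{>j})$, it follows that $\Delta_j\ge0$. Also $u_0=d_0=0$ and $u_\ell-d_\ell={\rm DTC}(\nu)$.

*Step 1: a smooth substitute for $\log\nu$.* Let $\tilde\nu$ be the equal mixture of $\nu$ and the uniform law, and put $\tilde\imath(z_A)=-\log\tilde\nu(z_A)\in[0,2\kappa n]$. We have $\tilde\imath\le\imath+\log2$, and $\imath(Z_A)-\tilde\imath(Z_A)$ exceeds $x$ with probability at most $e^{-x}$. Thus $\mathbb E|\imath(Z_A)-\tilde\imath(Z_A)|\le2$. Define
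$$F(z)=\mathbb E_{T,T'}\big[\tilde\imath(z_{-(T\cup T')})-2\,\tilde\imath(z_{-T})\big].$$
Averaging first over $T'$ shows that $(F+4\kappa n)/(6\kappa n)$ is $\tau$-smooth. For disjoint $T,T'$, the function
$$z\mapsto\frac{\tilde\nu(z_{-T})\,\tilde\nu(z_{-T'})}{\tilde\nu(z_{-(T\cup T')})}$$
is a probability law. By symmetry, $F$ is the average of its logarithm. Jensen's inequality gives
$$\sum_ze^{F(z)}\le1.\tag{7}$$

*Step 2: typical behavior.* For a suffix $w\in\Sigma^{J_{>j}}$, let $\Omega_w$ be the set of strings ending in $w$. With probability $1-o(1)$ over $(Z,T)$, the following hold for all $j$:

- (a) $\imath(Z_{\le j}\mid Z_{>j})\ge u_j-\zeta$;
- (b) $\imath(Z_{J_j}\mid Z_{>j})-\imath(Z_{J_j}\mid Z_{-J_j})\le\Delta_j+\zeta$;
- (c) $\imath(Z_{T_{\le j}}\mid Z_{-T_{\le j}})\ge\tau d_j-\zeta$;
- (d) $F(Z)\ge-H-\sigma n-\zeta$;
- (e) $\sum_{z\in\Omega_w}e^{F(z)}\le e^{u_j-H+2\zeta}$ for $w=Z_{>j}$.

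Statements (a)–(c) follow from flatness, (6) and Markov's inequality. For (d), flatness puts $F(Z)$ within $O(n^{2/3})$ of $-H-{\rm curv}(\nu)$ in $L^1$. For (e), the sum divided by $\nu(w)$ has mean at most one by (7), and $\nu(w)\le e^{u_j-H+\zeta}$ with probability $1-o(1)$.

*Step 3: describing a smooth function on a cover.* A *cover at level $j$* is a collection of sets $S_w\subset\Omega_w$, indexed by $w\in\Sigma^{J_{>j}}$, with $\mathbb P(Z\in S_{Z_{>j}})=1-o(1)$. Suppose that a cover has $|S_w|\le e^{u_j+6\sigma n}$ for all $w$.

Apply Lemma 1 to each $S_w$, with $d=\lfloor d_j-2\zeta/\tau\rfloor$ and any given $\tau$-smooth function. Since $6\sigma\le\varepsilon$, the approximant costs at most
$$\exp(u_j-d_j+2\varepsilon n+o(n))\tag{8}$$
bits once $S_w$ is known. The exceptional set, where (2) fails, has at most $e^{u_j-\sigma n}$ points. By (a), $Z$ is exceptional with probability $o(1)$.

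Next condition on $T$ and $Z_{-T_{\le j}}$. This determines $w$ and the fiber $S_w(Z,T)$, which contains $Z$ whenever $Z\in S_w$. If the fiber is not rich, its points that satisfy (c) have total conditional probability at most $e^{\tau d-\tau d_j+\zeta}\le e^{-\zeta}$. Hence
$$\mathbb E\big[\mathbf 1\{Z\in S_w\}\,p_{S_w,d}(Z)\big]=o(1).$$
By (2), the approximation error at $Z$ therefore tends to zero in probability.

*Step 4: constructing covers.* We show by induction that there is a cover at level $j$ with $|S_w|\le e^{u_j+3\sigma n}$, in which each $S_w$ has a description of length (8), given $j$ and $w$. For $j=0$, take $S_w=\{w\}$.

Suppose level $j-1$ is constructed. Write strings as $(x,v,w)$, with $x$ on $J_{\le j-1}$ and $v$ on $J_j$. Suffixes of probability zero receive empty sets. We first extend the cover and then prune it.

*Extension.* Call $v$ *useful* for $(x,w)$ if
$$(x,v,w)\in S_{(v,w)}\qquad\text{and}\qquad\nu(v\mid x,w)\le e^{\Delta_j+\zeta}\,\nu(v\mid w).$$
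By induction and (b), the middle block of $Z$ is useful with probability $1-o(1)$. So, with probability $1-o(1)$ over $(x,w)$, the useful values have mass at least $1/2$ under $\nu(\cdot\mid x,w)$. They then have mass at least $e^{-\Delta_j-\zeta}/2$ under $\nu(\cdot\mid w)$.

For each $w$, draw $\lceil ne^{\Delta_j+\zeta}\rceil$ independent values $v_1,v_2,\dots$ from $\nu(\cdot\mid w)$, and set
$$S_w^+=\{(x,v,w):\ (x,v_a,w)\in S_{(v_a,w)}\text{ for some }a\},$$
with $v$ unrestricted. For each $(x,w)$ as above, all draws fail to be useful with probability at most $e^{-n/2}$. We can therefore fix the draws so that the sets $S_w^+$ form a cover.

There are at most $|\Sigma|^{|J_j|}$ distinct draws, so
$$|S_w^+|\le|\Sigma|^{2|J_j|}e^{u_{j-1}+3\sigma n}\le e^{u_j+6\sigma n}.$$
Describe $S_w^+$ by listing the $v_a$ and the descriptions of the sets $S_{(v_a,w)}$. By the definition of $\Delta_j$, the total length obeys (8).

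*Pruning.* Apply Step 3 to this cover and to $(F+4\kappa n)/(6\kappa n)$, and undo the normalization. At a further cost (8), we obtain $\hat F$ on $S_w^+$ with $\hat F\le F+6\kappa$ outside the exceptional set. Also $\hat F(Z)\ge F(Z)-o(n)$ with probability $1-o(1)$. If (e) holds for $w$, put
$$S_w=\{z\in S_w^+:\hat F(z)\ge\lceil-H-2\sigma n\rceil\}.$$
Otherwise put $S_w=\emptyset$. The threshold costs $O(\log n)$ bits.

By (d) and (e), these sets form a cover. Every nonexceptional point of $S_w$ has $F\ge-H-2\sigma n-6\kappa$. So (e) gives
$$|S_w|\le e^{u_j+2\sigma n+2\zeta+6\kappa}+e^{u_j-\sigma n}\le e^{u_j+3\sigma n}.$$
This completes the induction. Since $\ell$ is constant, the accumulated errors remain $o(1)$ and $o(n)$, uniformly in $\nu$.

*Step 5: the family.* At level $\ell$ the cover is a single set. Apply Step 3 to it and to $\varphi$, clip the approximant to $[0,1]$, and extend it by zero. The result has properties 1 and 2, and its description has length at most $e^{(\delta+2\varepsilon)n+o(n)}$. Let $\mathcal F$ consist of all functions with such descriptions. ∎

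## 5. The Converse for an Arbitrary Architecture

A classifier need not be smooth, but channel noise supplies the smoothing. Fix $0<\varepsilon<\min_xV(y_0\mid x)$ and write
$$V=(1-\varepsilon)V_0+\varepsilon\,\delta_{y_0},$$
where $V_0$ is a channel. Put $\Sigma=\mathcal Y\cup\{*\}$. Let $V_t$ output $*$ with probability $t$ and follow $V_0$ otherwise, and let $\gamma_t=(PV_t)^n$. Take $c$ from Lemma 1, put $\tau=c\varepsilon/(28\kappa)$, and define $\sigma$ and $\ell$ as in Section 4. We use the finite grid
$$\mathcal T=\{1-(1-2\tau)^i:\ 0\le i\le\varepsilon/(4\tau)\}\subset[0,\varepsilon/2].$$

Let $t\in\mathcal T$, and let $Z$ be the output of $V_t^n$ on input $C$. Since $(1-t)(1-\tau)\ge1-\varepsilon$, an output of $V^n$ can be simulated from $(T,Z_{-T})$. Treat $T$ as erased, erase further to reach total probability $\varepsilon$, and write $y_0$ in all erased positions. Consequently, for each classifier $f$ and class $m$, there is a $\tau$-smooth $\varphi_t$ with
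$$\psi_{f,m}(x):=\mathbb P(f(Y^n)=m\mid C=x)=\mathbb E[\varphi_t(Z)\mid C=x].\tag{9}$$

Implied constants below may depend on $\varepsilon$. The *composition* of a word is its empirical law.

**Lemma 2 (Decomposition into flat parts).** *For every law $\mu$ on $\mathcal X^n$ there is a partition into $n^{O(1)}$ cells with the following property. Apart from cells of total mass $o(1)$, uniformly in $\mu$, each cell $\theta$ has a single composition, and for some $t\in\mathcal T$ the output law of $\mu_\theta=\mu(\cdot\mid\theta)$ under $V_t^n$ is flat with curvature at most $\sigma n$.*

*Proof.* Let $C\sim\mu$. Fix $t\in\mathcal T$ and a set $A$ from (5), and put $\Psi=\imath(Z_A)$, computed with the output law $\nu$ of $\mu$. Given $C$, it is a function of the independent pairs $(Z_i,\mathbf 1\{i\in A\})$.

The Efron–Stein inequality [14] bounds the variance of such a function by $\sum_i\mathbb E(\Psi-\Psi_i)^2$, whenever $\Psi_i$ ignores the $i$-th pair. Take $\Psi_i=\imath(Z_{A\setminus i})$. Since $p\log^2p\le1$ on $[0,1]$,
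$$\mathbb E\,{\rm Var}(\Psi\mid C)\le\sum_i\mathbb E\,\imath(Z_i\mid Z_{A\setminus i})^2\le n|\Sigma|.$$

Put $\bar\Psi(x)=\mathbb E[\Psi\mid C=x]$. It is nonnegative with mean at most $\kappa n$. The words for which some $\bar\Psi$ exceeds $n^2$ have mass $O(1/n)$. Place them, and the words of mass zero, in one discarded cell. Partition the rest by composition and by the values $\lfloor\bar\Psi\rfloor$ for all $(t,A)$. This gives $n^{O(1)}$ cells.

Let $\Theta$ be the cell of $C$, let $\nu_\theta$ be the output law of $\mu_\theta$, and put $\Psi'=-\log\nu_\Theta(Z_A)$. The log-likelihood ratio $\Psi-\Psi'$ has mean at most $H(\Theta)=O(\log n)$, and its negative part has mean at most one. Thus
$$\mathbb E\,\big|\Psi'-\lfloor\bar\Psi(C)\rfloor\big|=O(\sqrt n).$$
The subtracted integer is constant on every retained cell. By Markov's inequality, all cells except a mass $O(n^{-1/6})$ are flat for every $t\in\mathcal T$.

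It remains to choose $t$ for a given cell. Let $Z^0$ be its output under $V_0^n$. Put $\bar H(p)=H(Z^0_B\mid B)$, where $B$ contains each coordinate independently with probability $p$. The derivative
$$\bar H'(p)=\sum_iH(Z_i^0\mid Z^0_{B\setminus i},B)$$
is nonincreasing and lies in $[0,\kappa n]$. The entropy of the pattern of stars cancels in the curvature. So at level $t=1-p$,
$${\rm curv}=2\bar H(p-p\tau)-\bar H(p)-\bar H(p-2p\tau)\le\tau\big[\bar H'((1-2\tau)p)-\bar H'(p)\big].$$
The right side telescopes over $\mathcal T$ to at most $\tau\kappa n$. Since $|\mathcal T|\ge\varepsilon/(4\tau)$, some level has curvature at most $4\kappa\tau^2n/\varepsilon=\sigma n$. ∎

**Lemma 3 (The cost of dual total correlation).** *There is a function $\omega$, independent of $n$ and with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds. Let $\mu$ be supported on one composition within total variation distance $\varepsilon$ of $P$. Let $\nu$ be its output law under $V_t^n$, where $t\in\mathcal T$. If*
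$$D(\nu\|\gamma_t)\ge n(R_{\rm cls}-\varepsilon)\quad\text{and}\quad{\rm DTC}(\nu)\ge n(R_K-4\varepsilon),$$
*then $D(\mu\|P^n)\ge n(b^*-\omega(\varepsilon))$.*

*Proof.* Let $C\sim\mu$, let $\pi_i$ be the law of $C_i$ given $Z_{-i}$, and let $\pi$ be $\pi_i$ for a uniform $i$. Then $\mathbb E\pi$ is the composition. The channel is memoryless, so $Z_i$ has law $\pi_iV_t$ given $Z_{-i}$. Expanding the entropies gives
$$n\,\mathbb ED(\pi V_t\|PV_t)={\rm DTC}(\nu)+D(\nu\|\gamma_t)\ge n(R-5\varepsilon).\tag{10}$$
Let $P(\cdot\mid z)$ be the one-letter posterior for the prior $P$ and the channel $V_t$. By the chain rule and superadditivity of divergence from a product law,
$$\begin{aligned}D(\mu\|P^n)-D(\nu\|\gamma_t)&=\mathbb E\,D\Big({\rm law}(C\mid Z)\,\Big\|\,\prod_iP(\cdot\mid Z_i)\Big)\\&\ge\sum_i\mathbb E\,D\big({\rm law}(C_i\mid Z)\,\|\,P(\cdot\mid Z_i)\big)\\&=n\,\mathbb E\big[D(\pi\|P)-D(\pi V_t\|PV_t)\big].\end{aligned}\tag{11}$$

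As $\varepsilon\to0$, $D(\pi V_t\|PV_t)$ tends to $D(\pi V\|Q)$ uniformly in $\pi$. Along any sequence of instances with $\varepsilon\to0$, the laws of $\pi$ have a weakly convergent subsequence. By (1) and (10), its limit is admissible for $\Lambda(R)$. So the last expectation in (11) is at least $\Lambda(R)-o(1)$ as $\varepsilon\to0$, uniformly over instances. Adding the bound on $D(\nu\|\gamma_t)$ finishes the proof. ∎

**Theorem 3 (Converse).** *Under Assumptions 1–3, every sequence of architectures and training rules satisfies*
$$\log|\mathcal H|\ \ge\ I(f;\mathcal C)\ \ge\ ({\rm Acc}-1/M-o(1))\,b^*\,nMK.$$

*Proof.* Let $\mu_{f,m}$ be the conditional law, given $f$, of a uniformly chosen codeword of class $m$. Independence of the codewords and convexity of divergence give
$$I(f;\mathcal C)\ge\sum_{m,k}I(f;C_{m,k})\ge K\sum_m\mathbb E\,D(\mu_{f,m}\|P^n).\tag{12}$$
Put $q_{f,m}=\langle P^n,\psi_{f,m}\rangle$. Then
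$${\rm Acc}=\frac1M\sum_m\mathbb E\langle\mu_{f,m},\psi_{f,m}\rangle,\qquad\sum_mq_{f,m}=1.$$

Fix $\varepsilon$ so small that $\omega(\varepsilon)<b^*$. For each $(f,m)$, apply Lemma 2 to $\mu=\mu_{f,m}$, and write $\psi=\psi_{f,m}$. Discard the exceptional cells and those whose composition is farther than $\varepsilon$ from $P$. Their expected mass is $o(1)$, because $\mathbb E\mu=P^n$.

Each remaining cell $\theta$ comes with a level $t$ and an output law $\nu_\theta$. Under $\nu_\theta$, both $-\log\nu_\theta(Z)$ and $-\log\gamma_t(Z)$ are within $o(n)$ of their means with probability $1-o(1)$. The first follows from flatness, and the second from the fixed composition and Chebyshev's inequality. We sort the cells into three kinds.

*Weak cells* have $D(\nu_\theta\|\gamma_t)<n(R_{\rm cls}-\varepsilon)$. By this concentration and (9),
$$\langle\mu_\theta,\psi\rangle=\langle\nu_\theta,\varphi_t\rangle\le o(1)+e^{n(R_{\rm cls}-\varepsilon/2)}q_{f,m}.$$
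Their total contribution to the accuracy is at most $o(1)+e^{n(R_{\rm cls}-\varepsilon/2)}/M=o(1)$.

*Simple cells* are not weak and have ${\rm DTC}(\nu_\theta)<n(R_K-4\varepsilon)$. They exist only if $R_K>4\varepsilon$. Apply Theorem 2 with $\delta=R_K-4\varepsilon$ to $\nu_\theta$ and $\varphi_t$. Modify the approximant $\hat\varphi$ by putting
$$\tilde\varphi_\theta=\hat\varphi\cdot\mathbf 1\{\gamma_t\le e^{-h}\},\qquad h=\lfloor H(\nu_\theta)-\sigma n/2\rfloor.$$
The mean of $-\log\gamma_t(Z)$ is at least $H(\nu_\theta)$, so the indicator equals one with $\nu_\theta$-probability $1-o(1)$. Hence
$$\langle\nu_\theta,\tilde\varphi_\theta\rangle\ge\langle\mu_\theta,\psi\rangle-o(1).$$
By property 2 of Theorem 2, $\tilde\varphi_\theta\le\varphi_t+1/n$ outside a set of $\gamma_t$-measure at most $e^{1-\sigma n/2}$. Define
$$\hat\psi(x)=\max_{\theta\text{ simple}}\mathbb E[\tilde\varphi_\theta(Z)\mid C=x],$$
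where each cell uses its own $t$ and an empty maximum is zero. There are $n^{O(1)}$ cells, so
$$\sum_{\theta\text{ simple}}\mu(\theta)\langle\mu_\theta,\psi\rangle\le\langle\mu,\hat\psi\rangle+o(1),\qquad\langle P^n,\hat\psi\rangle\le q_{f,m}+o(1).$$

The function $\hat\psi$ is determined by $(f,m)$ and is specified by $n^{O(1)}$ triples $(t,h,\hat\varphi)$. It therefore belongs to a fixed family $\mathcal G$ of $[0,1]$-valued functions with
$$\log|\mathcal G|\le n^{O(1)}e^{(R_K-\varepsilon)n}=o(K).$$
Hoeffding's maximal inequality [14] gives
$$\mathbb E\langle\mu,\hat\psi\rangle=\mathbb E\,\frac1K\sum_k\hat\psi(C_{m,k})\le\mathbb E\langle P^n,\hat\psi\rangle+\sqrt{\frac{\log|\mathcal G|}{2K}}\le\mathbb E\,q_{f,m}+o(1).$$
Averaged over $m$, the simple cells contribute at most $1/M+o(1)$ to the accuracy.

*Costly cells* are all the others. Let $W_{f,m}$ be their total mass. The preceding bounds show that
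$$\frac1M\sum_m\mathbb EW_{f,m}\ge{\rm Acc}-\frac1M-o(1).$$
Each costly cell satisfies the hypotheses of Lemma 3. Therefore
$$D(\mu\|P^n)=\sum_\theta\mu(\theta)D(\mu_\theta\|P^n)-H(\Theta)\ge W_{f,m}\,n(b^*-\omega(\varepsilon))-O(\log n).$$
Substitute this in (12), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

Theorems 1 and 3 together determine the trade-off between size and accuracy. Since Theorem 3 bounds a mutual information, it also applies to real-valued weights. It then says how much of the codebook any accurate model must memorize.

## 6. Lossless Quantization for a Binary Channel

Let $h_2$ be the binary entropy in bits, and put $p*q=p(1-q)+q(1-p)$. In this section all rates are in bits.

**Corollary 1 (Bit budget for lossless quantization).** *Let uniform binary codewords pass through a binary symmetric channel with crossover probability $q\in(0,1/2)$, and let $0<R<1-h_2(q)$. Define $p\in(0,1/2)$ by $1-h_2(p*q)=R$. The least number of trainable bits with which a classifier retains the ML accuracy $1-o(1)$ is*
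$$(1+o(1))\,(M-1)\,Kn\,\big[R_{\rm cls}+h_2(p*q)-h_2(p)\big].$$
*It is attained by logits that are affine in the Hamming distance to the nearest stored binary template of each class, with one constant default logit.*

*Proof.* Mrs. Gerber's lemma [15] states that $H(X\mid U)=h_2(p')$ implies $H(Y\mid U)\ge h_2(p'*q)$. So $I(U;Y)=R$ forces $I(U;X)\ge1-h_2(p)$. Equality holds when $U$ is $X$ flipped with probability $p$. As in Theorem 1, the constraint defining $\Lambda$ may be taken with equality. Hence $\Lambda(R)=h_2(p*q)-h_2(p)$.

For a binary symmetric $U$, the score $z_u(y)$ is a decreasing affine function of the Hamming distance from $y$ to $u$. Apply Theorem 1 with $a_n=1$, and Theorem 3. ∎

For example, take two classes and $q=0.1$. The table gives the cost per symbol of the stored class, next to the cost $1-R$ of storing that class exactly as an unordered set.

| Rate $R$ | Optimal classifier | Exact storage |
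|---|---|---|
| 0.10 | 0.06 | 0.90 |
| 0.25 | 0.16 | 0.75 |
| 0.50 | 0.40 | 0.50 |

As $R$ approaches capacity, both columns tend to $h_2(q)$. Near capacity, reporting one bit about the observation costs as much memory as storing the class itself.

The result also shows the limits of a single linear layer with $M$ outputs. Its decisions on $\{0,1\}^n$ are determined by the signs of at most $M^22^n$ linear forms in $M(n+1)$ weights. Its size is therefore $O(Mn^2)$, even with real weights. If $R_K>0$, Theorem 3 gives ${\rm Acc}\le1/M+o(1)$. So in this regime the effective weights of [1, Theorem 4], which follow the dominant codeword, cannot be chosen independently of the observation.

## 7. Conclusion

In the random-coding model, the smallest classifier of accuracy $a$ has size $(a-1/M+o(1))\,b^*\,nMK$. This answers the quantization question of [1] at positive rates, in terms of the total number of trainable bits. One layer of quantized templates attains the limit, and depth, nonlinearity and weight sharing cannot lower its leading term. The trade-off is linear in the accuracy, so a model below the budget does best by storing a fraction of the codewords well and omitting the rest.

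The theorem counts only bits that depend on the codebook. The dictionary of Theorem 1 is fixed in advance and can be regenerated by exhaustive search, and running time is not bounded. The error terms are not intended for short blocks. Efficient training at the optimal size, quantization of activations, and continuous alphabets are not treated here.

## References

[1] S. Salishev, A. Makarov, O. Granichin, R. Avros, Z. Volkovich, Neural classifiers as error-correcting codes, *Information Sciences* 766 (2027) 124394.

[2] M. B. Westover, J. A. O'Sullivan, Achievable rates for pattern recognition, *IEEE Trans. Inf. Theory* 54 (2008).

[3] E. Tuncel, Capacity/storage tradeoff in high-dimensional identification systems, *IEEE Trans. Inf. Theory* 55 (2009).

[4] M. Dietzfelbinger, R. Pagh, Succinct data structures for retrieval and approximate membership, *ICALP*, 2008.

[5] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar, When is memorization of irrelevant training data necessary for high-accuracy learning?, *STOC*, 2021.

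[6] V. Feldman, G. Kornowski, X. Lyu, Trade-offs in data memorization via strong data processing inequalities, arXiv:2506.01855.

[7] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen, Distance sensitive Bloom filters without false negatives, *SODA*, 2017.

[8] T. Austin, Multi-variate correlation and mixtures of product measures, arXiv:1809.10272.

[9] S. Arora, B. Barak, D. Steurer, Subexponential algorithms for unique games and related problems, *J. ACM* 62 (2015).

[10] A. Kolla, Spectral algorithms for unique games, *Comput. Complexity* 20 (2011).

[11] A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* 19 (2008).

[12] N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin, Partitioning multi-dimensional sets in a small number of "uniform" parts, *European J. Combin.* 28 (2007).

[13] A. El Gamal, Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

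[14] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[15] A. D. Wyner, J. Ziv, A theorem on the entropy of certain binary sequences and applications: Part I, *IEEE Trans. Inf. Theory* 19 (1973).
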